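# ZO-AdaBound Under Constraints: The Mahalanobis Projection Amplifies the Error of the Learning Rate Clip

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Zeroth-order (ZO) methods minimize a function using only its values. They estimate the gradient by a finite difference in a random direction and pass the estimate to a first-order update. ZO-AdaMM [3] does this with AMSGrad [13]. ZO-AdaBound, introduced by Chua and Yin [5], does it with AdaBound [11], which confines each coordinate's learning rate to an interval $[\eta_l(t),\eta_u(t)]$.

On a constrained problem, all of these methods project in the Mahalanobis distance defined by the current learning rates. Proposition 1 of [3] supports this choice with a linear program on which the Euclidean projection stalls. When the second moment estimate is monotone, the Mahalanobis projection is known to give convergence even for weakly convex objectives [1], [12].

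Clipped learning rates, however, are not monotone. Savarese [15] showed that this invalidates the original regret bound of AdaBound. For monotone bound functions, his corrected bound and its ZO version in [5] need the interval to have width $O(1/t)$. They also need a decaying momentum parameter. Wider intervals are not covered, and [5] leaves constrained nonconvex optimization open.

One might expect a narrow interval to be harmless. The counterexamples of [13] and [15] use skewed noise, and symmetric data restore the convergence of Adam on the quadratic problems of [9]. Moreover, in high dimension the second moments of ZO-Adam are observed to be nearly equal across coordinates [7], so the two projections look almost the same. This leads to our question: how much accuracy does the width of the clip cost under constraints, and is the Mahalanobis projection still the right one?

## II. Our Contributions

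We show that, in the worst case, the Mahalanobis projection is the worse of the two, and we find the exact order of the loss. Let $\bar\delta_T$ be the average relative width of the clip over $T$ iterations, $d$ the dimension, and $\chi$ the ratio of the diameter of the feasible set to its inradius. For clips that stay open or close more slowly than $t^{-1/2}$, the worst-case errors on smooth convex problems have the following orders as $T\to\infty$.

| Projection | Worst-case error |
|---|---|
| Euclidean | $\Theta(\bar\delta_T)$ |
| Mahalanobis | $\Theta\big(\min\{1,\ \sqrt d\,\bar\delta_T,\ \chi\,\bar\delta_T\}\big)$ |

In particular, a fixed clip of relative width $d^{-1/2}$ can make ZO-AdaBound incur a constant error on a noiseless linear program, while the Euclidean version converges on the same program. This reverses, for clipped learning rates, the conclusion drawn in [3].

We also give a rate for constrained nonconvex problems. All results use one random direction per iteration and constant momentum.

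## III. Preliminaries

### A. ZO Gradients

We minimize $f(x)=\mathbb E_\xi f(x;\xi)$ over a closed convex set $\mathcal X\subset\mathbb R^d$, where $d\ge4$, and write $f^*=\inf_{\mathcal X}f$. With $f_t=f(\cdot;\xi_t)$, the gradient estimate is

$$g_t=\frac d\mu\big(f_t(x_t+\mu u_t)-f_t(x_t)\big)u_t. \tag{1}$$

Here $u_t$ is uniform on the unit sphere, and all the $u_t$ and $\xi_t$ are independent. Let $\mathcal F_t$ be generated by the first $t$ pairs $(u_j,\xi_j)$. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$, and $\Delta x_t=x_{t+1}-x_t$ for any sequence.

### B. Projections and the Aspect Ratio

For a positive definite matrix $H$, let

$$\Pi_{\mathcal X,H}(z)=\operatorname{argmin}_{x\in\mathcal X}\|H^{1/2}(x-z)\|^2. \tag{2}$$

The *aspect ratio* of a bounded set is its diameter divided by the radius of the largest ball it contains. It may be infinite.

## IV. Two Versions of ZO-AdaBound

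Let $\mathrm{Clip}(z,l,u)=\min\{u,\max\{l,z\}\}$. Scalar operations act elementwise, and $\alpha/0=\infty$.

**Algorithm 1.** Input: $x_1\in\mathcal X$, $\alpha>0$, $\beta_1$, $\beta_2$, $\eta_l$, $\eta_u$. Set $m_0=v_0=0$. For $t=1,\dots,T$:

1. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
2. $N_t=t^{-1/2}\operatorname{diag}\,\mathrm{Clip}(\alpha/\sqrt{v_t},\eta_l(t),\eta_u(t))$.
3. Version **(Mah)** sets $x_{t+1}=\Pi_{\mathcal X,N_t^{-1}}(x_t-N_tm_t)$. Version **(Euc)** sets $x_{t+1}=\Pi_{\mathcal X,I}(x_t-N_tm_t)$.

Version (Mah) is the algorithm of [5] with constant $\alpha$ and $\beta_1$. We put $\eta=\eta_u(1)$ and

$$\gamma_t=\frac{\eta_u(t)}{\sqrt t},\qquad \delta_t=\frac{\eta_u(t)}{\eta_l(t)}-1,\qquad \bar\delta_T=\frac1T\sum_{t=1}^T\delta_t,\qquad H_t=\gamma_tN_t^{-1}. \tag{3}$$

The diagonal entries of $H_t$ are written $H_{t,i}$.

## V. Convergence Analysis

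Our standing assumptions are:

- **A1**: Every $f(\cdot;\xi)$ has an $L_g$-Lipschitz gradient on $\mathbb R^d$.
- **A2**: $\mathbb E\|\nabla f(x;\xi)\|^2\le G^2$ on $\mathcal X$, and $0<\mu\le G\min\{\gamma_T,1/(L_g\sqrt d)\}$.
- **A3**: $0\le\beta_1<\sqrt{\beta_2}<1$. The function $\eta_l$ is nondecreasing, $\eta_u$ is nonincreasing, $0<\eta_l\le\eta_u$, and $\eta_u(1)\le\kappa\eta_l(1)$.

The positive constants $c,C$ depend only on $\beta_1,\beta_2,\kappa$ and may change from line to line. By **A3**, $\gamma_t$ and $\delta_t$ are nonincreasing, and

$$I\preceq H_t\preceq(1+\delta_t)I\preceq\kappa I,\qquad \gamma_{t-k}\le\kappa\sqrt{k+1}\,\gamma_t. \tag{4}$$

All proofs are in the Appendix.

### A. Preliminary Lemmas

**Lemma 1.** *Both versions satisfy $\|\Delta x_t\|\le\gamma_t\|m_t\|$. In (Mah), $x_{t+1}$ minimizes $\langle\nu_t,\cdot\rangle$ over $\mathcal X$, where $\nu_t=m_t+H_t\Delta x_t/\gamma_t$. Moreover, $\|\nu_t\|\le2\kappa\|m_t\|$.*

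The next lemma says that weighting a coordinate of the ZO gradient by a function of its magnitude cannot reverse its mean. Related symmetry arguments for first-order methods appear in [2] and [4].

**Lemma 2.** *Let $g=d\langle a,u\rangle u$ with $u$ uniform on the sphere, and let $b:[0,\infty)\to[0,\delta]$ be measurable. Then $\mathbb E[b(|g_i|)g_i]$ lies between $0$ and $\delta a_i$.*

**Lemma 3.** *Let $t\le T$. Let $q:\mathcal X\to\mathbb R^d$ be 3-Lipschitz, with $\|q(x)\|\le Q$ and $x-q(x)\in\mathcal X$. Put $q_t=q(x_t)$ and $z_t=x_t-q_t$. Then*

$$\begin{aligned}\frac{\mathbb E\big[\|x_{t+1}-z_t\|^2-\|x_t-z_t\|^2\big]}{2\gamma_t}\le{}&-(1-\beta_1^t)\,\mathbb E\langle q_t,\nabla f(x_t)\rangle+2K\delta_tG\|q_t\|_{L^2}\\&+C\gamma_tdG(G+L_gQ),\end{aligned} \tag{5}$$

*with $K=1$ for (Euc) and $K=\sqrt d$ for (Mah). If $\mathcal X$ has diameter $D$ and contains the ball of radius $\delta_tD$ around $z_t$, then $K=1$ also holds for (Mah).*

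### B. Constrained Nonconvex Optimization

Following Davis and Drusvyatskiy [6], we measure stationarity with the Moreau envelope

$$\varphi(x)=\min_{z\in\mathcal X}\{f(z)+L_g\|z-x\|^2\}.$$

If $\hat x$ is the minimizer, then $\nabla\varphi(x)=2L_g(x-\hat x)$. This vanishes exactly at the stationary points of the constrained problem.

**Proposition 4.** *Suppose that $f(x_1)-f^*\le D_f$. With $K=1$ for (Euc) and $K=\sqrt d$ for (Mah),*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\varphi(x_t)\|^2\le\frac C{\sqrt T}\left(\frac{D_f}\eta+\eta dL_gG^2\log(eT)+K^2G^2\sum_{t=1}^T\frac{\delta_t^2}{\sqrt t}\right). \tag{6}$$

**Remark 1.** The bound tends to zero whenever $\delta_t\to0$, which settles the case left open in [5]. With $\eta\asymp d^{-1/2}$, it is $\tilde O(\sqrt{d/T})$ if $\delta_t=O((dt)^{-1/4})$ for (Mah), and if $\delta_t=O((d/t)^{1/4})$ for (Euc).

### C. Constrained Convex Optimization

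For convex $f$ we use the average regret $R_T=\frac1T\sum_{t=1}^T\mathbb E[f(x_t)-f^*]$.

**Proposition 5.** *Suppose that $f$ is convex and that $\mathcal X$ has diameter $D$ and aspect ratio at most $\chi$. With $K=1$ for (Euc) and $K=\min\{\sqrt d,\chi\}$ for (Mah),*

$$R_T\le\frac C{\sqrt T}\left(\frac{D^2}\eta+\eta dG(G+L_gD)\right)+CKGD\,\bar\delta_T. \tag{7}$$

**Remark 2.** On a box the two projections coincide, and a Euclidean ball has $\chi=2$. These two sets therefore cause no amplification. There is also none with first-order gradients: then $\|m_t\|_{L^2}\le G$, and the Cauchy–Schwarz inequality gives $K=1$ for both versions.

### D. Matching Lower Bounds

If $\delta_t=O(t^{-1/2})$, the last term of (7) is $O(T^{-1/2})$. We therefore consider wider clips:

- **A4**: $\sqrt t\,\delta_t$ is nondecreasing and tends to infinity.

This covers $\delta_t\propto t^{-\rho}$ for $0\le\rho<1/2$, and it implies $\bar\delta_T\le2\delta_T$.

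The hard set is a prism over a narrow cone. The objective pushes the iterate towards the tip of the cone, where the cross-section is as small as one step. When a coordinate receives an unusually large gradient estimate, it moves far inside the cross-section, and at the same moment the metric makes it expensive to move. The projection reduces this expense by sliding along the axis of the prism. Since the cross-section is asymmetric, these slides add up. The mechanism resembles a Brownian ratchet [14].

**Normalization.** We use a noiseless objective $f(x)=G\langle a,x\rangle$ with $\|a\|=1$ and $G=\alpha/(M\eta\sqrt{1-\beta_2})$, where $M$ is a large parameter. Dividing the gradients by $G$ and rescaling $x$ only multiplies $\gamma_t$ by a constant. After this rescaling, the vectors $g_t=d\langle a,u_t\rangle u_t$ are i.i.d., and

$$H_{t,i}=\mathrm{Clip}\big(\sqrt{V_{t,i}}/M_t,\,1,\,1+\delta_t\big),\qquad V_{t,i}=\sum_{k<t}\beta_2^kg_{t-k,i}^2,\qquad M_t=\frac{M\eta_u(1)}{\eta_u(t)}.$$

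The intervals $J_t=[M_t,(1+\delta_t)M_t]$ are nested and lie in $[M,\kappa M]$. In terms of them,

$$H_{t,i}=1+\delta_t\lambda_{t,i},\qquad\lambda_{t,i}=\frac1{|J_t|}\int_{J_t}\mathbf 1\{\sqrt{V_{t,i}}>\theta\}\,d\theta. \tag{8}$$

**The instance.** Label $n+2\le d$ of the coordinates $0,*,1,\dots,n$. Let $\operatorname{avg}$ denote the average over $i=1,\dots,n$, and let $\mathbb B^n$ be the unit ball. Define

$$\begin{gathered}\mathcal P=\{y\in[0,A]^n:\operatorname{avg}y_i\le1\},\qquad\mathcal C=\mathcal P+\varsigma\sqrt n\,\mathbb B^n,\qquad w=(1,\,0,\,-\epsilon^2\mathbf 1/\sqrt n),\\ \mathcal X_0=\{sw+(0,\,\epsilon nh,\,y):\ 0\le s\le1,\ \ 0\le\epsilon nh\le1,\ \ y\in h\,\mathcal C\}.\end{gathered} \tag{9}$$

Take $\mathcal X=\mathcal X_0\times\mathbb B^{d-n-2}$, $a=\tau e_0+\sqrt{1-\tau^2}\,e_*$, and $x_1=0$. Then $x_1$ is optimal and $\langle a,x\rangle\ge\tau s$ on $\mathcal X$.

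The parameters are fixed in this order: $\epsilon$ small, $A$ large, $M$ large, $\varsigma\in(0,1]$ small, and finally $n_0$ large and $\tau_0$ small. Each depends only on $\beta_1,\beta_2,\kappa$ and the earlier ones. The constants $c,C$ do not depend on these choices. Lemmas 6–9 concern (Mah) with $n\ge n_0$ and $0\le\tau\le\tau_0$. They remain true if $\varsigma$ is replaced by $0$.

The projection splits over the two factors of $\mathcal X$, so in these lemmas all vectors are restricted to the first $n+2$ coordinates. Let $(s_t,h_t,y_t)$ be the parameters of $x_t$ in (9). Write

$$\omega_t=1-s_t,\qquad\tilde h_t=h_t/\gamma_t,\qquad\sigma_t=\|m_t\|/\sqrt n,\qquad\overline{\mathbb E}[X_t]=\frac1T\sum_{t=1}^T\mathbb EX_t.$$

The phrase "for large $T$" and the symbol $o_T(1)$ are uniform in $\tau$, but may depend on everything else. Finally, let $p(\theta)=\mathbb P(|SU|>\theta)$ for independent standard Gaussians $S,U$.

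**Lemma 6.** *There is an exponent $r\ge2$, depending only on $\beta_2$, such that for all $t$ and all $\theta\in[M,\kappa M]$:*

- *For $0\le i\le n$, $\ \mathbb P(\sqrt{V_{t,i}}>\theta\mid\mathcal F_{t-1})\le p(\theta)\Psi_{t,i}$, where $\Psi_{t,i}$ does not depend on $\theta$ and $\|\Psi_{t,i}\|_{L^{r/(r-1)}}\le C$.*
- *For $1\le i\le n$, $\ \mathbb P(g_{t,i}<-\theta,\ \|g_t\|\le M^{2/3}\sqrt n)\ge p(\theta)/3$.*

The next two lemmas show that the width $h_t$ of the cross-section follows the step size.

**Lemma 7.** *For large $T$, $\ \overline{\mathbb E}[\tilde h_t^{\,r}]\le C\epsilon^{-r}$.*

**Lemma 8.** *For large $T$, if $\overline{\mathbb E}[\omega_t]\ge1/2$, then $\overline{\mathbb E}[\omega_t\min\{\tilde h_t,1\}]\ge c$.*

The force along the axis is measured by

$$F_t=\frac{\operatorname{avg}\big((\lambda_{t,i}-\bar\lambda_t)\Delta y_{t,i}\big)}{\gamma_t(1+\delta_t\bar\lambda_t)},\qquad\bar\lambda_t=\frac{\lambda_{t,0}+\epsilon^4\operatorname{avg}\lambda_{t,i}}{1+\epsilon^4}. \tag{10}$$

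**Lemma 9.** *For large $T$, if $\overline{\mathbb E}[\omega_t]\ge1/2$, then $\overline{\mathbb E}[\omega_tF_t]\ge p(\kappa M)$.*

We can now state the main result.

**Proposition 10.** *There are $c_0,k_0,M>0$, depending only on $\beta_1,\beta_2,\kappa$, with the following property. Assume **A3** and **A4**, let $G=\alpha/(M\eta\sqrt{1-\beta_2})$ and $D>0$, and suppose that $K=\min\{\sqrt d,\chi\}\ge k_0$. Then there is a compact convex set $\mathcal X\subset\mathbb R^d$, of diameter $D$ and aspect ratio at most $\chi$, such that for every large $T$, (Mah) has*

$$R_T\ge c_0\,GD\min\{1,K\bar\delta_T\}$$

*on some noiseless linear objective with gradient norm $G$, when started at a minimizer. In addition:*

- *If $\eta_l$ and $\eta_u$ are constant, the objective does not depend on $T$.*
- *If $\chi=\infty$, the set can be taken to be a polytope.*
- *On the same problems, (Euc) has $R_T=O(T^{-1/2})$ as $T\to\infty$.*

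The bound for the Euclidean projection is also tight.

**Proposition 11.** *Under the hypotheses of Proposition 10, and with suitable common constants, for every large $T$ there is a noiseless linear problem with gradient norm $G$, diameter $D$ and aspect ratio at most $5$ on which (Euc) has $R_T\ge c_0GD\,\bar\delta_T$.*

**Remark 3.** The factor $K^2=d$ in (6) is necessary as well. For convex $f$ and $L_g\ge G/D$, the optimality condition for $\hat x$ gives

$$f(x)-f^*\le G\|x-\hat x\|+D\|\nabla\varphi(x)\|\le\tfrac32D\|\nabla\varphi(x)\|.$$

By Proposition 10, the left side of (6) can therefore be $\Omega(G^2\min\{1,d\delta_T^2\})$ for (Mah). Together with $\|\nabla\varphi\|\le G$ on $\mathcal X$, this matches (6) for $\delta_t\propto t^{-\rho}$ with $0\le\rho<1/4$.

## VI. Conclusions and Future Work

In the worst case, the Mahalanobis projection multiplies the error of the learning rate clip by $\min\{\sqrt d,\chi\}$, until the error saturates. The Euclidean projection avoids this factor. This does not conflict with the guarantees for ZO-AdaMM, whose metric is monotone.

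Our lower bounds are asymptotic in $T$ and use a gradient norm proportional to $\alpha/\eta$. The constants $c_0$ and $1/k_0$ produced by the proof are extremely small, so the results do not establish the size of the effect in practical dimensions. Finding the sharp dependence on $\beta_2$ would address this. It is also open whether the amplification occurs on the $\ell_1$ ball.

## References

[1] A. Alacaoglu, Y. Malitsky, and V. Cevher. Convergence of adaptive algorithms for weakly convex constrained optimization. arXiv:2006.06650, 2020.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. In *ICML*, 2018.

[3] X. Chen, S. Liu, K. Xu, X. Li, X. Lin, M. Hong, and D. Cox. ZO-AdaMM: Zeroth-order adaptive momentum method for black-box optimization. In *NeurIPS*, 2019.

[4] X. Chen, Z. S. Wu, and M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. In *NeurIPS*, 2020.

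[5] A. Chua and L. Yin. ZO-AdaBound: An adaptive zeroth-order optimization algorithm with a learning rate clip. Manuscript.

[6] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

[7] H. Dbouk, N. Gazagnadou, M. Reisser, and C. Louizos. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.

[8] A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

[9] S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: Characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

[10] A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*, 2005.

[11] L. Luo, Y. Xiong, Y. Liu, and X. Sun. Adaptive gradient methods with dynamic bound of learning rate. arXiv:1902.09843, 2019.

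[12] P. Nazari, D. A. Tarzanagh, and G. Michailidis. Adaptive first- and zeroth-order methods for weakly convex stochastic optimization problems. arXiv:2005.09261, 2020.

[13] S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

[14] P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 361, 2002.

[15] P. Savarese. On the convergence of AdaBound and its connection to SGD. arXiv:1908.04457, 2019.

## Appendix

### A. Proof of Lemma 1

For (Euc), the projection is nonexpansive and $N_t\preceq\gamma_tI$. For (Mah), the optimality condition of (2) reads $\langle\nu_t,x_{t+1}-z\rangle\le0$ for all $z\in\mathcal X$. Taking $z=x_t$ gives

$$\|\Delta x_t\|^2\le\langle\Delta x_t,H_t\Delta x_t\rangle\le\gamma_t\|m_t\|\|\Delta x_t\|.$$

The bound on $\nu_t$ follows from (4). □

### B. Proof of Lemma 2

Replacing $a$ by $-a$ if necessary, assume $a_i\ge0$. We claim that $\mathbb E[b(|g_i|)g_i]\ge0$. This is clear if $a$ is a multiple of $e_i$.

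Otherwise, put $S=\langle a,u\rangle/\|a\|$ and $\rho=a_i/\|a\|$. Write $u_i=\rho S+\sqrt{1-\rho^2}\,W$, where $W$ is the component of $u$ along a unit vector orthogonal to $a$. Given $S$, the density of $W$ is proportional to $(1-S^2-W^2)^{(d-4)/2}$ on its support. It is symmetric and unimodal because $d\ge4$.

Hence, given $S\neq0$, the variable $g_i=d\|a\|Su_i$ has a symmetric unimodal density centered at $da_iS^2\ge0$. This density is at least as large at $z>0$ as at $-z$, which proves the claim. Applying the claim to $\delta-b$ and using $\mathbb Eg_i=a_i$ gives the upper bound. □

### C. Proof of Lemma 3

Put $B_t=I-H_t^{-1}$, so that $0\preceq B_t\preceq\min\{\delta_t,1-1/\kappa\}I$. Let $E_t=\gamma_tdG(G+L_gQ)$. We first prove that both versions satisfy

$$\begin{aligned}\mathbb E\langle q_t,m_t\rangle&\ge(1-\beta_1^t)\mathbb E\langle q_t,\nabla f(x_t)\rangle-CE_t,\\ \mathbb E\langle q_t,B_tm_t\rangle&\le\delta_tG\|q_t\|_{L^2}+CE_t.\end{aligned} \tag{11}$$

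As in [8], we expand $m_t=(1-\beta_1)\sum_{k<t}\beta_1^kg_{t-k}$ and treat each lag separately.

By **A1**, $g_j$ is within $dL_g\mu/2$ of $d\langle\nabla f_j(x_j),u_j\rangle u_j$. Thus $\|g_j\|_{L^2}$ and $\|m_j\|_{L^2}$ are at most $2\sqrt dG$. Fix $\ell=t-k$. For $\ell\le j\le t$, define $g'_j=d\langle\nabla f_j(x_\ell),u_j\rangle u_j$. Lemma 1, (4), and the independence of $u_j$ from $(x_j,x_\ell,\xi_j)$ give

$$\|x_j-x_\ell\|_{L^2}\le C(k+1)^{3/2}\gamma_t\sqrt dG,\qquad\|g_j-g'_j\|_{L^2}\le C(k+1)^{3/2}\gamma_tdL_gG.$$

Let $v'$ and $B'$ be $v_t$ and $B_t$ computed with $g'_\ell,\dots,g'_t$ in place of $g_\ell,\dots,g_t$. Clipping moves the ratio of two positive numbers towards one. In each coordinate, therefore,

$$|B_t-B'|\sqrt{v'}\le|\sqrt{v_t}-\sqrt{v'}|\le\sqrt{1-\beta_2}\sum_{j=\ell}^t|g_j-g'_j|.$$

Since $v'\ge(1-\beta_2)\beta_2^k(g'_\ell)^2$, it follows that

$$\|B_tg_\ell-B'g'_\ell\|\le2\beta_2^{-k/2}\sum_{j=\ell}^t\|g_j-g'_j\|.$$

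So we may replace $\mathbb E\langle q_t,g_\ell\rangle$ by $\mathbb E\langle q(x_\ell),g'_\ell\rangle$, and $\mathbb E\langle q_t,B_tg_\ell\rangle$ by $\mathbb E\langle q(x_\ell),B'g'_\ell\rangle$, with errors at most $C(k+1)^{5/2}\beta_2^{-k/2}E_t$.

The first new expression equals $\mathbb E\langle q(x_\ell),\nabla f(x_\ell)\rangle$. For the second, condition on every random input except $u_\ell$. Then $B'_{ii}$ is a function of $|g'_{\ell,i}|$ with values in $[0,\delta_t]$. By Lemma 2, the conditional mean of $B'g'_\ell$ has norm at most $\delta_t\|\nabla f_\ell(x_\ell)\|$. The second expression is therefore at most $\delta_tG\|q(x_\ell)\|_{L^2}$.

Changing $x_\ell$ back to $x_t$ costs at most $C(k+1)^{3/2}E_t$, since $q$ is 3-Lipschitz and $\langle q,\nabla f\rangle$ is $(3G+L_gQ)$-Lipschitz. Summing over $k$ and using $\beta_1<\sqrt{\beta_2}$ proves (11).

Next, the left side of (5) is at most $\mathbb E\langle\Delta x_t,x_{t+1}-z_t\rangle/\gamma_t$, and $x_{t+1}-z_t=q_t+\Delta x_t$. For (Euc), the optimality condition is

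$$\langle\Delta x_t/\gamma_t+H_t^{-1}m_t,\ x_{t+1}-z_t\rangle\le0. \tag{12}$$

It bounds $\langle\Delta x_t,x_{t+1}-z_t\rangle/\gamma_t$ by $-\langle q_t,m_t\rangle+\langle q_t,B_tm_t\rangle+\gamma_t\|m_t\|^2$. Now (11) gives (5) with $K=1$.

For (Mah), the condition $\langle\nu_t,x_{t+1}-z_t\rangle\le0$ and $H_t\succeq I$ give

$$\langle\Delta x_t,x_{t+1}-z_t\rangle/\gamma_t\le-\langle q_t,m_t\rangle+\delta_t\|m_t\|\|q_t\|+\gamma_t\|m_t\|^2.$$

This gives (5) with $K=\sqrt d$. Under the last hypothesis of the lemma, $z'=z_t+B_t(x_{t+1}-z_t)$ lies in $\mathcal X$. The inequality $\langle\nu_t,x_{t+1}-z'\rangle\le0$ is exactly (12), so $K=1$ holds. □

### D. Proof of Proposition 4

Take $q(x)=x-\hat x$. The function $f+L_g\|\cdot\|^2$ is $L_g$-strongly convex, so $x\mapsto\hat x$ is 2-Lipschitz and $q$ is 3-Lipschitz. For $x\in\mathcal X$, the optimality of $\hat x$ gives $\langle\nabla f(\hat x),q\rangle\ge2L_g\|q\|^2$. Hence $\|q\|\le G/(2L_g)$ and $\langle\nabla f(x),q\rangle\ge L_g\|q\|^2$.

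We have $\varphi(x_{t+1})\le f(\hat x_t)+L_g\|x_{t+1}-\hat x_t\|^2$. Lemma 3 and Young's inequality then yield

$$\mathbb E\varphi(x_{t+1})-\mathbb E\varphi(x_t)\le-c\gamma_t\mathbb E\|\nabla\varphi(x_t)\|^2+C\gamma_tK^2\delta_t^2G^2+C\gamma_t^2dL_gG^2.$$

Sum over $t$, using $\varphi(x_1)\le f(x_1)$, $\varphi\ge f^*$, and $\eta/\kappa\le\sqrt t\,\gamma_t\le\eta$. □

### E. Proof of Proposition 5

Let $x^*$ be a minimizer. Apply Lemma 3 with $q(x)=x-x^*$ and $Q=D$, and sum over $t$. The distance terms contribute at most $D^2/(2\gamma_T)$. The factors $\beta_1^t$ cost at most $GD/(1-\beta_1)\le C(D^2/\eta+\eta G^2)$. Convexity gives (7) with $K=1$ for (Euc) and $K=\sqrt d$ for (Mah).

To obtain $K=\chi$, we move the comparator into the interior, as in [10]. Let $x^\circ$ be the center of a ball of radius $D/\chi$ in $\mathcal X$. The times with $\chi\delta_t>1$ form an initial segment, on which $f(x_t)-f^*\le GD\le\chi\delta_tGD$.

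At the other times, take $z_t=x^*+\chi\delta_t(x^\circ-x^*)$. The ball of radius $\delta_tD$ around $z_t$ lies in $\mathcal X$, so Lemma 3 applies to $q(x)=x-z_t$ with $K=1$. Also, $f(z_t)\le f^*+\chi\delta_tGD$. Finally, $\sum_t\|\Delta z_t\|\le D$, so the movement of the comparator adds at most $D^2/\gamma_T$ to the distance terms. □

### F. Proof of Lemma 6

Write $u=\Gamma/\|\Gamma\|$ with $\Gamma$ a standard Gaussian vector in $\mathbb R^d$. Let $P$ project onto a plane containing $a$ and $e_i$. On this plane, the quadratic form $\langle a,u\rangle u_i$ has eigenvalues $(a_i\pm1)/2$. Hence

$$|g_i|\le(1+|a_i|)\frac{d\|Pu\|^2}2=(1+|a_i|)\,\mathbb E\Big[\frac{\|P\Gamma\|^2}2\ \Big|\ u\Big].$$

The variable $\|P\Gamma\|^2/2$ is standard exponential, so Jensen's inequality gives

$$\mathbb Ee^{b|g_i|}\le\frac1{1-b(1+|a_i|)}\qquad\text{if }0\le b(1+|a_i|)<1. \tag{13}$$

In particular, each fixed moment of $g_{t,i}$, $m_{t,i}$, $\|g_t\|/\sqrt n$ and $\sigma_t$ is bounded uniformly in $t,n,d$. We use this below without comment.

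As $n\to\infty$ and $\tau\to0$, with any $d\ge n+2$, the pair $(g_{t,i},\|g_t\|/\sqrt n)$ converges in law to $(SU,|S|)$ for $0\le i\le n$. The limiting distribution function is continuous, so the convergence of distribution functions is uniform. The product $SU$ has the Bessel density $K_0(|z|)/\pi$, and hence

$$p(\theta)\asymp e^{-\theta}/\sqrt{1+\theta}\qquad(\theta\ge0).$$

The second claim follows, because $\mathbb P(|S|>M^{2/3})=o(p(\kappa M))$ as $M\to\infty$.

For the first claim, put $\Sigma=\sum_{1\le k<t}\beta_2^{k/2}|g_{t-k,i}|$, so that $\sqrt{V_{t,i}}\le|g_{t,i}|+\Sigma$. For large $n_0$ and small $\tau_0$, the conditional probability is at most

$$p((\theta-\Sigma)_+)+p(\kappa M)\le p(\theta)\Psi_{t,i},\qquad\Psi_{t,i}:=Ce^\Sigma\sqrt{1+\Sigma}.$$

Choose $b>1$ with $b^2\sqrt{\beta_2}<1$, and require $1+\tau_0\le b$. Then (13) gives $\mathbb Ee^{b\Sigma}\le\prod_{k\ge1}(1-b^2\beta_2^{k/2})^{-1}<\infty$. Any $r\ge2$ with $r/(r-1)<b$ works. □

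### G. Proof of Lemma 7

We begin with facts that are also used in the next three proofs. Write $y_t=y'_t+y''_t$, where $y'_t$ is the nearest point of $h_t\mathcal P$ to $y_t$. Then $\|y''_t\|\le\varsigma\sqrt n\,h_t$. Since $\Delta y_{t,i}=\Delta x_{t,i}+\epsilon^2\Delta s_t/\sqrt n$ and $\|m_t\|\le d$, Lemma 1 gives

$$\operatorname{avg}|y_{t,i}|\le2h_t,\quad|\Delta y_{t,i}-\Delta x_{t,i}|\le\epsilon^2\gamma_t\sigma_t,\quad|\Delta h_t|\le\frac{\gamma_t\sigma_t}{\epsilon\sqrt n},\quad|\Delta\omega_t|\le d\gamma_t. \tag{14}$$

Let $P_t=\max_{z\in\mathcal C}\operatorname{avg}(-\nu_{t,i}z_i)\ge0$. The point $x_{t+1}$ minimizes $\langle\nu_t,\cdot\rangle$ over $\mathcal X_0$. Varying $s$, $y$ and $h$ in turn gives three conditions.

- **(O1)** $\omega_{t+1}\langle\nu_t,w\rangle\ge0$.
- **(O2)** The vectors $y'_{t+1}$ and $y''_{t+1}$ minimize $\sum_{i=1}^n\nu_{t,i}y_i$ over $h_{t+1}\mathcal P$ and over $\varsigma\sqrt n\,h_{t+1}\mathbb B^n$, respectively. Consequently, each $\nu_{t,i}y_{t+1,i}$ is nonpositive, and their sum is $-nh_{t+1}P_t$.
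- **(O3)** $x_{t+1,*}\,\nu_{t,*}\le nh_{t+1}P_t$. If $x_{t+1,*}<1$, then $\epsilon\nu_{t,*}\ge P_t$.

Now put $Z_t=(x_{t,*},\sqrt\kappa\,y_t)$. We have $\|y_t\|\le2\sqrt{An}\,h_t$ and $x_{t,*}=\epsilon nh_t$. For $n\ge4\kappa A/\epsilon^2$, this gives $\sqrt\kappa\|y_t\|\le x_{t,*}$, and so $x_{t,*}\le\|Z_t\|\le2x_{t,*}\le2$. Also, $\|\Delta Z_t\|\le C\gamma_t\|m_t\|$.

Substitute $\Delta x_t=\gamma_tH_t^{-1}(\nu_t-m_t)$ into $\langle Z_{t+1},\Delta Z_t\rangle$. The terms containing $\nu_t$ have a nonpositive sum, since (O2) and (O3) give

$$\frac{x_{t+1,*}\nu_{t,*}}{H_{t,*}}+\kappa\sum_{i=1}^n\frac{y_{t+1,i}\nu_{t,i}}{H_{t,i}}\le nh_{t+1}P_t-nh_{t+1}P_t=0.$$

By (14), the difference between $\Delta y_{t,i}$ and $\Delta x_{t,i}$ contributes at most $2\kappa\epsilon\,x_{t+1,*}\gamma_t\sigma_t$. For $Z=(x_*,\sqrt\kappa\,y)$, define

$$\Theta_t(Z,g)=\|Z\|^{r-1}\left(-\frac{x_*g_*}{H_{t,*}}-\kappa\sum_{i=1}^n\frac{y_ig_i}{H_{t,i}}+2\kappa\epsilon\,x_*\frac{\|g\|}{\sqrt n}\right).$$

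The convexity of $\|\cdot\|^{r+1}$ now gives

$$\|Z_{t+1}\|^{r+1}-\|Z_t\|^{r+1}\le(r+1)\gamma_t(1-\beta_1)\sum_{k<t}\beta_1^k\,\Theta_t(Z_{t+1},g_{t-k}). \tag{15}$$

Consider first $\Theta_t(Z_{t-k},g_{t-k})$. For $1\le i\le n$ we have $a_i=0$. Changing the sign of $u_{t-k,i}$ therefore changes the sign of $g_{t-k,i}$, and leaves $Z_{t-k}$ and $H_t$ unchanged. So the middle sum contributes zero in expectation. Moreover,

$$g_*/H_{t,*}\ge da_*u_*^2/\kappa-d\tau|u_0u_*|,$$

and the right side has mean at least $a_*/\kappa-\tau$. Since $u_{t-k}$ is independent of $Z_{t-k}$, for small $\epsilon$ and $\tau_0$ we obtain

$$\mathbb E\,\Theta_t(Z_{t-k},g_{t-k})\le-\frac1{4\kappa}\mathbb E\|Z_{t-k}\|^r.$$

Let $\Omega=\sum_{j=t-k}^t\|\Delta Z_j\|$, so that $\|\Omega\|_{L^{2r}}\le C(k+1)^{3/2}\gamma_t\sqrt n$. Replacing $Z_{t-k}$ by $Z_{t+1}$ changes $\Theta_t$ by at most

$$C\|g_{t-k}\|\,\Omega\,(\|Z_{t-k}\|+\Omega)^{r-1}\le\frac1{8\kappa}\|Z_{t-k}\|^r+C\,\Omega^r(1+\|g_{t-k}\|)^r.$$

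Also, $\|Z_t\|^r\le2^r(\|Z_{t-k}\|^r+\Omega^r)$. Inserting these estimates in (15) gives

$$\mathbb E\|Z_{t+1}\|^{r+1}-\mathbb E\|Z_t\|^{r+1}\le-c\gamma_t\mathbb E\|Z_t\|^r+C\gamma_t^{r+1}n^r.$$

Multiply by $t^{(r+1)/2}$ and sum by parts, using $Z_1=0$. As $\|Z_t\|\le2$, the changing weights add at most $Ct^{(r-1)/2}\mathbb E\|Z_t\|^r$ at time $t$. For all but finitely many $t$, half of the negative term absorbs this. Hence $\overline{\mathbb E}[\|Z_t\|^r/\gamma_t^r]\le Cn^r+o_T(1)$. The lemma follows from $\epsilon nh_t\le\|Z_t\|$. □

### H. Proof of Lemma 8

Let $\Xi_t=\Delta x_{t,*}/\gamma_t+|m_{t,*}|$. If $x_{t+1,*}<1$, then (O3) gives $\Xi_t\ge\nu_{t,*}/H_{t,*}\ge P_t/(\kappa\epsilon)$. If $x_{t+1,*}=1$, then $\Delta x_{t,*}\ge0$. In both cases $\Xi_t\ge0$.

The vector $z_i=\mathbf 1\{m_{t,i}<0\}$ belongs to $\mathcal C$. Using it in the definition of $P_t$, and applying (14) with $n\ge\epsilon^{-6}$, we get

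$$P_t\ge\operatorname{avg}(-m_{t,i})_+-\frac\kappa{\gamma_t}\operatorname{avg}|\Delta x_{t,i}|\ge\operatorname{avg}(-m_{t,i})_+-4\kappa\tilde h_t-3\kappa\epsilon^2\sigma_t.$$

If $t$ is large and $\tilde h_t\le1$, then $x_{t+1,*}\le\gamma_t(\epsilon n+d)<1$. For large $t$ we therefore have

$$\operatorname{avg}\mathbf 1\{m_{t,i}\le-1\}\le4\kappa\min\{\tilde h_t,1\}+3\kappa\epsilon^2\sigma_t+\kappa\epsilon\,\Xi_t, \tag{16}$$

the case $\tilde h_t>1$ being trivial. Multiply (16) by $\omega_t$ and apply $\overline{\mathbb E}$.

For the left side, note that $\mathbb E|m_{t-1,i}|\le1$, so $|m_{t-1,i}|\le4$ with probability at least $3/4$. Independently of $\mathcal F_{t-1}$, we have $g_{t,i}<-5/(1-\beta_1)$ with probability at least $c$, by the convergence in law in Appendix F. Together, these events imply $m_{t,i}\le-1$. The left side thus averages to at least $c(\overline{\mathbb E}[\omega_t]-1/4)\ge c/4$.

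For the right side, summation by parts, (14) and Lemma 7 give

$$\overline{\mathbb E}[\omega_t\Delta x_{t,*}/\gamma_t]\le\frac1{T\gamma_T}+d\,\overline{\mathbb E}[x_{t,*}]=o_T(1).$$

Therefore $4\kappa\,\overline{\mathbb E}[\omega_t\min\{\tilde h_t,1\}]\ge c-C\epsilon-o_T(1)$. Choosing $\epsilon$ small finishes the proof. □

### I. Proof of Lemma 9

Expand (10), using $y'\ge0$, $\operatorname{avg}y'_{t+1,i}\le h_{t+1}$ and (14). This gives

$$F_t\ge\frac{\operatorname{avg}(\lambda_{t,i}y'_{t+1,i})}{\kappa\gamma_t}-\frac{\operatorname{avg}(\lambda_{t,i}y'_{t,i})}{\gamma_t}-(\bar\lambda_t+2\varsigma)\tilde h_t-\frac{2\sigma_t}{\epsilon\sqrt n}. \tag{17}$$

Let $p_t$ be the mean of $p$ over $J_t$. The intervals are nested, so $p_t$ converges to some $\bar p\ge p(\kappa M)$.

*The negative terms.* By (8) and Lemma 6, $\mathbb E[\lambda_{t,i}\mid\mathcal F_{t-1}]\le p_t\Psi_{t,i}$. The variables $y'_t$ and $h_t$ are $\mathcal F_{t-1}$-measurable, and $\operatorname{avg}(y'_{t,i})^r\le A^{r-1}h_t^r$. By Hölder's inequality and Lemma 7, the subtracted terms in (17) have $\overline{\mathbb E}$-average at most

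$$\frac C\epsilon\big(\bar pA^{1-1/r}+\varsigma+n^{-1/2}\big)+o_T(1).$$

*The positive term.* We claim that

$$y'_{t+1,i}<Ah_{t+1}\quad\Longrightarrow\quad-\nu_{t,i}\le\sqrt{A/n}\,\|\nu_t\|\le2\kappa\sqrt A\,\sigma_t. \tag{18}$$

Suppose the first inequality of the conclusion fails. Then fewer than $n/A$ indices $j$ have $\nu_{t,j}\le\nu_{t,i}$, and their entries in $y'_{t+1}$ sum to less than $nh_{t+1}$. So either the constraint on the average is slack, or some $j$ with $\nu_{t,j}>\nu_{t,i}$ has $y'_{t+1,j}>0$. We can increase the $i$th entry, in the second case at the expense of the $j$th. This contradicts (O2) and proves (18).

Consider the event

$$\mathcal E_{t,i}=\big\{g_{t,i}<-M,\ \ \|g_t\|\le M^{2/3}\sqrt n,\ \ |m_{t-1,i}|+\sigma_{t-1}\le M^{2/3}\big\}.$$

On it, $\sigma_t\le M^{2/3}$ and $-m_{t,i}\ge(1-\beta_1)M-M^{2/3}$. If also $y'_{t+1,i}<Ah_{t+1}$, then (14) and (18) give

$$\frac{\Delta y_{t,i}}{\gamma_t}\ge\frac{(1-\beta_1)M-(1+2\kappa\sqrt A)M^{2/3}}\kappa-M^{2/3}\ge A,$$

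provided $M$ is large in terms of $A$. In that case $y'_{t+1,i}\ge A\gamma_t-|\Delta y''_{t,i}|$. Otherwise $y'_{t+1,i}=Ah_{t+1}$. In both cases, on $\mathcal E_{t,i}$,

$$\frac{y'_{t+1,i}}{\gamma_t}\ge A\min\{\tilde h_t,1\}-\frac{A\sigma_t}{\epsilon\sqrt n}-\frac{|\Delta y''_{t,i}|}{\gamma_t}.$$

Here $\operatorname{avg}|\Delta y''_{t,i}|\le\varsigma(h_t+h_{t+1})$. By (8) and the second part of Lemma 6,

$$\mathbb E[\lambda_{t,i}\mathbf 1_{\mathcal E_{t,i}}\mid\mathcal F_{t-1}]\ge\frac{p_t}3\,\mathbf 1\{|m_{t-1,i}|+\sigma_{t-1}\le M^{2/3}\}.$$

The indicator on the right vanishes with probability at most $CM^{-2/3}$.

Combining these estimates with Lemma 8 gives

$$\overline{\mathbb E}[\omega_tF_t]\ge\bar p\left[\frac A{3\kappa}\big(c-CM^{-2/3}\big)-\frac{CA^{1-1/r}}\epsilon\right]-\frac C\epsilon\Big(\varsigma+\frac A{\sqrt n}\Big)-o_T(1).$$

Choose $A$, and then $M$, so that the bracket is at least $2$. Then choose $\varsigma$ and $n_0$ so that the next term is at most $p(\kappa M)/2$ in absolute value. □

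### J. Proof of Proposition 10

*Drift along the axis.* Suppose that $T$ is large and $\overline{\mathbb E}[\omega_t]\ge1/2$. Since $\Delta x_t=w\Delta s_t+(0,\Delta x_{t,*},\Delta y_t)$, we have

$$\gamma_t\langle\nu_t,w\rangle=\|w\|^2(1+\delta_t\bar\lambda_t)\Delta s_t-\epsilon^2\sqrt n\operatorname{avg}(H_{t,i}\Delta y_{t,i})+\gamma_t\langle m_t,w\rangle.$$

By (8) and (10),

$$\frac{\operatorname{avg}(H_{t,i}\Delta y_{t,i})}{1+\delta_t\bar\lambda_t}=\operatorname{avg}\Delta y_{t,i}+\gamma_t\delta_tF_t.$$

Put $b_t=1/(\gamma_t\delta_t)$. Dividing (O1) by $\delta_t(1+\delta_t\bar\lambda_t)$ gives

$$\begin{aligned}\epsilon^2\sqrt n\,\omega_{t+1}F_t\le{}&\|w\|^2b_t\omega_{t+1}\Delta s_t-\epsilon^2\sqrt n\,b_t\omega_{t+1}\operatorname{avg}\Delta y_{t,i}\\&+\frac{\omega_{t+1}\langle m_t,w\rangle}{\delta_t}+|\langle m_t,w\rangle|.\end{aligned} \tag{19}$$

By **A4**, $b_T/T\to0$ and $\gamma_t/\delta_t\to0$. By **A3** and **A4**,

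$$\frac{\eta_u(t-1)}{\eta_u(t)}\le\frac{1+\delta_{t-1}}{1+\delta_t}\le\frac{\delta_{t-1}}{\delta_t}\le\sqrt{\frac t{t-1}},$$

so $1\le b_t/b_{t-1}\le1+C/t$. We now average the four terms on the right of (19).

1. Since $\omega_{t+1}\Delta s_t\le(\omega_t^2-\omega_{t+1}^2)/2$ and $b_t$ is nondecreasing, the first averages to at most $b_T/T=o_T(1)$.
2. By (14), $\gamma_t|b_t\omega_{t+1}-b_{t-1}\omega_t|\le C/(t\delta_t)+d\gamma_t/\delta_t\to0$, and $|\operatorname{avg}y_{t,i}|\le\min\{2,2\gamma_t\tilde h_t\}$. Summation by parts and Lemma 7 show that the second averages to $o_T(1)$.
3. The variable $\omega_{t-k}$ is independent of $g_{t-k}$, and $\langle a,w\rangle=\tau$. Thus $\mathbb E[\omega_{t+1}\langle g_{t-k},w\rangle]\le\tau+C(k+1)^{3/2}d^2\gamma_t$. The third averages to at most $\tau/\delta_T+o_T(1)$.
4. By the Cauchy–Schwarz inequality, $\mathbb E|\langle g_t,w\rangle|\le\|w\|$. The fourth averages to at most $2$.

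Since $|F_t|\le2d$, replacing $\omega_{t+1}$ by $\omega_t$ on the left costs $o_T(1)$. Lemma 9 then gives

$$\epsilon^2p(\kappa M)\sqrt n\le\tau/\delta_T+3.$$

This is false if $n_0$ is large and

$$\tau=\min\big\{\tau_0,\ \tfrac12\epsilon^2p(\kappa M)\sqrt n\,\delta_T\big\}.$$

For this $\tau$ we conclude that $\overline{\mathbb E}[s_t]>1/2$, and hence $R_T\ge\tau/2$ in the normalized units. For constant bound functions, $\tau$ does not depend on $T$.

*Geometry.* Every point of $\mathcal X_0$ has norm at most $3$, so $\mathcal X$ has diameter at most $7$. Consider the point with $s=x_*=1/2$, $y=0$, and all remaining coordinates zero. A perturbation of norm at most $\varsigma/(8\sqrt n)$ keeps $s$ and $x_*$ in $[1/4,3/4]$, and gives $\|y\|\le\varsigma/(4\sqrt n)\le\varsigma\sqrt n\,h$. The aspect ratio is therefore at most $56\sqrt n/\varsigma$.

Take $n=\lfloor(\varsigma K/56)^2\rfloor$. For large $k_0$ we have $n_0\le n\le d-2$, and the aspect ratio is at most $\chi$. Undoing the normalization gives $R_T\ge GD\tau/14$. Since $\bar\delta_T\le2\delta_T$, this is the stated bound. If $\chi=\infty$, we may instead use $\varsigma=0$ and $n=d-2$, which makes $\mathcal X$ a polytope.

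*Version (Euc) on the same problems.* Repeat Appendix C with $q(x)=x$ and $z_t=0$. On $\mathcal X$ we have $a_ix_i\ge0$ in every coordinate. Since $B'\preceq(1-1/\kappa)I$, Lemma 2 gives

$$\mathbb E\langle x_\ell,(I-B')g'_\ell\rangle\ge\mathbb Ef(x_\ell)/\kappa.$$

The right side of (5) can therefore be replaced by $-\frac{1-\beta_1}\kappa\mathbb Ef(x_t)+O(\gamma_t)$, uniformly in $\tau$. Summing over $t$ gives $R_T=O(T^{-1/2})$. □

### K. Proof of Proposition 11

Use the normalization of Section V-D with $a=(4/5,3/5,0,\dots,0)$. For $\tau\in(0,1)$, let

$$w=\tau a+\sqrt{1-\tau^2}\,(3/5,-4/5,0,\dots,0).$$

Let $w'$ be the unit vector in the first two coordinates with $w'\perp w$ and $\langle a,w'\rangle>0$. Take $\mathcal X$ to be the product of the square $\{sw+s'w':s,s'\in[0,1]\}$ and $\mathbb B^{d-2}$. Its diameter is $\sqrt6$ and its aspect ratio is less than $5$. Start at $0$. Then $f(x_t)-f^*\ge\tau s_t$, and

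$$s_{t+1}=\mathrm{Clip}(s_t-\gamma_tY_t,0,1),\qquad Y_t=\langle w,(I-B_t)m_t\rangle.$$

By (8), $\delta_t\lambda_{t,i}/\kappa\le B_{t,ii}\le\delta_t\lambda_{t,i}$. Apply Lemma 2 to each lag of $m_{t,1}$, conditionally on the other directions. Every lag contributes a nonnegative amount, and lowering the weight function lowers the contribution. Keeping lag zero and using $\sqrt{V_{t,1}}\ge|g_{t,1}|$, we get

$$\mathbb E[B_{t,11}m_{t,1}]\ge\frac{(1-\beta_1)\delta_t}{\kappa|J_t|}\int_{J_t}\mathbb E\big[g_{t,1}\mathbf 1\{|g_{t,1}|>\theta\}\big]\,d\theta.$$

As $d\to\infty$, $g_{t,1}$ converges in law to $0.9S^2-0.1U^2$, with uniformly bounded moments. For large $\theta$, the upper tail of this limit is at least $ce^{-5\theta/9}/\sqrt\theta$, and its lower tail is at most $2e^{-5\theta}$. So for large $M$, and then large $d$, the integrand is at least $ce^{-5\theta/9}$ on $[M,\kappa M]$.

For the second coordinate, (13) gives $\mathbb E\exp(0.61\sqrt{V_{t,2}})\le C$, because $0.61<5/8$. By the Markov and Hölder inequalities,

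$$\mathbb E\big[|m_{t,2}|\,\mathbf 1\{\sqrt{V_{t,2}}>\theta\}\big]\le Ce^{-3\theta/5}.$$

We have $5/9<3/5$, $w_1\ge3/5$ and $|w_2|\le1$. Hence, for large $M$, $\mathbb EY_t\le\tau-2c_1\delta_t$, where $c_1\in(0,1/\kappa)$ depends only on $M,\beta_1,\beta_2,\kappa$. Take $\tau=c_1\delta_T$, so that $\mathbb EY_t\le-c_1\delta_T$ for all $t\le T$.

Now fix $d$, and let $\omega_t=1-s_t$. Changing the directions more than $k$ steps before time $t$ changes $Y_t$ by $O(\beta_2^{k/2})$. Write $\omega_t-1$ as the sum of its increments, where $\Delta\omega_j$ is $\mathcal F_j$-measurable and $|\Delta\omega_j|\le d\gamma_j$. With (4), this gives $|\mathrm{Cov}(\omega_t,Y_t)|=O(\gamma_t)$. Therefore

$$\frac{\mathbb E[\omega_{t+1}^2-\omega_t^2]}{2\gamma_t}\le\mathbb E[\omega_tY_t]+\gamma_td^2\le-c_1\delta_T\,\mathbb E\omega_t+O(\gamma_t).$$

Summing over $t$ gives $\overline{\mathbb E}[\omega_t]=O(1/(\sqrt T\delta_T))$, which tends to zero by **A4**. For large $T$ we get $R_T\ge\tau/2\ge c_1\bar\delta_T/4$ in the normalized units. Undoing the normalization proves the bound. Both this proof and that of Proposition 10 work for every sufficiently large $M$, so the constants can be chosen in common. □
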